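# Demystifying Data-Dependent Priors: The Exact Advantage of PAC-Bayesian Learning over a Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The tightest PAC-Bayesian certificates for neural networks train a prior on one part of the data, then use the other part both to train a posterior and to certify it. This double use is the main argument for preferring them to a test set. We determine how much it is worth. For every architecture, bounded loss, prior and data set, a hold-out bound with a random split matches, on average over the split, the certificate of every posterior once its complexity term is multiplied by $e/(e-1)\approx1.58$. This constant is optimal. On a binary classification problem, PAC-Bayesian learning beats every hold-out procedure by this factor, whatever its learner, stopping rule and test. For the squared loss the advantage disappears, and an ordinary test-set bound on the same data is at least as tight as the PAC-Bayes-kl certificate. Finally, for over-parameterized networks in the tangent kernel regime, we give an observable condition under which the best factorized posterior collapses onto its prior.

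## 1 Introduction

A probabilistic neural network can be trained by minimizing a PAC-Bayesian bound, so that training returns both a predictor and a certificate for its risk (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021a). Huang et al. (2022) call this *PAC-Bayesian learning*. They relate it to kernel ridge regression for wide networks whose prior is centred at a random initialization. Their hyperparameter experiments use a prior trained on part of the data, and they leave the theory of that case open.

A trained prior raises a basic difficulty. Once the data have been split, the second part could simply serve as a test set. The hope is that PAC-Bayesian learning does better because it keeps learning from the examples that certify it. The evidence is mixed. Pérez-Ortiz et al. (2021b) report benefits when data are scarce, while Picard-Weibel et al. (2025) find the test-set bound tighter in thirteen of fourteen published cases. This leaves two questions.

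**Q1:** By how much can PAC-Bayesian learning improve on holding data out?

**Q2:** In an over-parameterized network with a trained prior, what does the posterior add?

Our contributions are the following.

- We prove that the advantage is at most a factor $e/(e-1)$ in the size of the certification sample (Theorem 4.1 and Corollary 4.2). There is no assumption on the model or the data distribution.
- We prove that this factor is attained, against all hold-out procedures and at every fixed fraction of prior data (Theorem 4.3).
- For the squared loss, we show that a test-set bound for one deterministic predictor matches the PAC-Bayes-kl certificate with no extra data (Theorem 4.4).
- For a linearized wide network whose prior is trained by stochastic gradient descent, we show that a factorized posterior lowers the training loss by only $O(\mathrm{KL}/n)$. We give conditions under which this does not cover the KL penalty (Theorem 4.5).

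## 2 Related Work

**PAC-Bayesian analysis.** We use the kl bound of Langford & Seeger (2001) and Maurer (2004), the bound of Catoni (2007), and the relaxation of Thiemann et al. (2017). Priors trained on part of the sample go back to Ambroladze et al. (2007). Dziugaite et al. (2021) show that they can improve on all data-free priors. Our benchmark is the best hold-out procedure.

**Self-certified learning.** Langford (2005) sets out the choice between training-set and test-set bounds. Foong et al. (2021) characterize the limits of the standard PAC-Bayes proof and compare the two approaches experimentally. Picard-Weibel et al. (2025) express the best certificate through the distribution of the risk under the prior. We know of no earlier result that determines the worst-case advantage of PAC-Bayes over data splitting.

**Online learning.** Our upper bounds combine known ingredients. The marginal likelihood is a sum of cross-validation scores over all training sizes (Fong & Holmes, 2020). Regret bounds imply PAC-Bayesian bounds (Lugosi & Neu, 2023), and progressive validation certifies an online learner without a fixed test set (Blum et al., 1999). Stopping at a uniformly random time is a classical conversion (Helmbold & Warmuth, 1995). We also use a betting confidence bound (Kaplan, 1987; Waudby-Smith & Ramdas, 2024) and the aggregating algorithm (Vovk, 2001). What we add is the exact comparison with a single split, and the matching lower bound.

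**Neural tangent kernel.** Huang et al. (2022) and Clerico & Guedj (2023) analyze PAC-Bayesian training in the regime of Jacot et al. (2018), with the prior at initialization and the variances frozen. Theorem 4.5 allows a trained prior, any prior variance and any factorized posterior. Its gradient estimate uses the averaging identity of Polyak & Juditsky (1992).

## 3 Preliminary

### 3.1 Notation

Logarithms are natural. For $\delta\in(0,1)$ put
$$L=\log\frac1\delta,\qquad \Lambda=\log\frac{2\sqrt n}{\delta},\qquad c_*=\frac e{e-1}.$$
Let $\mathrm{kl}$ be the binary relative entropy, and $\mathrm{kl}^{-1}(p,v)=\sup\{b\in[p,1]:\mathrm{kl}(p\|b)\le v\}$, with value $1$ if $p>1$. For $\eta>0$ write $\gamma=1-e^{-\eta}$ and
$$C_\eta(p,v)=\frac{1-e^{-\eta p-v}}{\gamma}.$$

### 3.2 PAC-Bayesian learning with a data-dependent prior

Examples are i.i.d. from $\mathcal D$, and the loss $\ell(h,z)$ lies in $[0,1]$. A prior $P$ is computed in any way from $n_0\ge0$ examples. A further sample $S$ of size $n$ is used for certification.

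For a posterior $Q$, let $\ell(Q,z)=\mathbb E_{h\sim Q}\ell(h,z)$. Its means under $\mathcal D$ and on $S$ are $R_{\mathcal D}(Q)$ and $\widehat R_S(Q)$. We write $K=\mathrm{KL}(Q\|P)$.

Each of the following bounds $R_{\mathcal D}(Q)$ for all $Q$ with probability at least $1-\delta$:
$$B_{\rm kl}(Q)=\mathrm{kl}^{-1}\Big(\widehat R_S(Q),\frac{K+\Lambda}n\Big),\qquad B_\eta(Q)=C_\eta\Big(\widehat R_S(Q),\frac{K+L}n\Big).$$
Here $\eta$ is fixed in advance. For $\eta<2$ we have $\gamma\ge\eta(1-\eta/2)$, and so
$$B_\eta(Q)\le B^{\rm lin}_\eta(Q):=\frac{\widehat R_S(Q)}{1-\eta/2}+\frac{K+L}{n\eta(1-\eta/2)}.$$
With $\Lambda$ in place of $L$, this is the bound used by Huang et al. (2022).

The *slack* of a certificate $b$ over an empirical risk $p$ is $\log\frac{b(1-p)}{p(1-b)}$. It is small when $b$ is close to $p$ in relative terms.

### 3.3 Hold-out procedures

**Definition 3.1.** A *hold-out procedure with $M$ candidates* receives the $n_0$ prior examples and $S$. It may randomize, and may shuffle $S$ at random.

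1. It reads $S$ one example at a time, stops at a stopping time $\tau\le n$, and fixes at most $M$ randomized predictors.
2. It reads the remaining $n-\tau$ examples, selects one of its predictors, and reports $U\ge0$.

We require that, for every outcome of stage 1 and every distribution $\mathcal D'$, if the remaining examples are i.i.d. from $\mathcal D'$, then the $\mathcal D'$-risk of the selected predictor exceeds $U$ with probability at most $\delta$.

The case $M=1$ is a test-set bound. Larger $M$ allows a hyperparameter to be chosen on the held-out data.

### 3.4 Over-parameterized probabilistic network

Section 4.4 concerns the linearized network
$$f_{\bf w}({\bf x})=\tfrac12+\langle{\bf w},\phi({\bf x})\rangle,\qquad\|\phi({\bf x})\|\le1,$$
where $\phi$ is the parameter gradient at initialization. Its tangent kernel is $\Theta({\bf x},{\bf x}')=\langle\phi({\bf x}),\phi({\bf x}')\rangle$. Let $H_i$ be the mean of $\phi_i({\bf x})^2$ on $S$, and put
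$$\kappa=\sum_iH_i,\qquad d_{\rm eff}=\frac{\kappa^2}{\sum_iH_i^2}.$$
We assume $\kappa>0$. The number $d_{\rm eff}$ counts the parameters that influence the output. For the two-layer ReLU network of Huang et al. (2022), with width $m$ and unit inputs, $H_i\le1/m$ and hence $d_{\rm eff}\ge\kappa m$.

## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 Comparison with a test set

For $s\in(0,1)$, an *$s$-split* shuffles $S$ into $z_1,\dots,z_n$, draws $V$ uniformly from $[0,sn]$, and trains on the first $t=\lfloor V\rfloor$ examples. We write $\mathbb E_{\rm split}$ for the average over these choices, with $S$ fixed.

Given $\eta$, our procedure takes a $(1-1/e)$-split and returns
$$Q_t(dh)\propto P(dh)\prod_{i\le t}\big(1-\gamma\ell(h,z_i)\big),\qquad U_\eta=\frac1\gamma\Big[1-\Big(\delta\prod_{i>t}\big(1-\gamma\ell(Q_t,z_i)\big)\Big)^{\frac1{n-t}}\Big].\tag{1}$$
No divergence appears in $U_\eta$. It depends only on the held-out losses of one predictor.

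**Theorem 4.1 (The advantage is at most $e/(e-1)$).** Consider any hypothesis space, any loss in $[0,1]$ and any prior.

(a) Procedure (1) is a hold-out procedure with one candidate. For every data set $S$ and every posterior $Q$,
$$\mathbb E_{\rm split}U_\eta\le C_\eta\Big(\widehat R_S(Q),\;c_*\frac{K+L}{n}\Big).$$

(b) For $n\ge25$ there is a hold-out procedure with $\lceil\sqrt n\rceil$ candidates such that, for every $S$ and $Q$,
$$\mathbb E_{\rm split}U\le\mathrm{kl}^{-1}\Big(\widehat R_S(Q),\;c_*\frac{K+\Lambda}{n}\Big)$$
whenever the right side is at most $1/2$.

The posterior may be chosen after seeing all of $S$, and $K$ may be arbitrarily large. The right sides are the usual certificates with $n$ replaced by $(1-1/e)n$. The factor can also be paid in data.

**Corollary 4.2.** Fix $\eta\in(0,2)$. There is a hold-out procedure with one candidate which, given $\lceil c_*n\rceil$ examples in place of $S$, satisfies $\mathbb EU\le\mathbb E\inf_QB_\eta^{\rm lin}(Q)$ for every $\mathcal D$.

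For instance, if 70% of the data train the prior, then 18% more data let a test set match this certificate.

### 4.2 Optimality of the constant

One might expect a majority vote, an adaptive split or an exact test to lower $c_*$. None of them does.

**Theorem 4.3 (The advantage $e/(e-1)$ is attained).** Fix $\varepsilon>0$. Let $n\to\infty$ with $\log n=o(L)$, $L=o(n)$ and $n_0=O(n)$. There are binary classification problems with the 0–1 loss and a random target, and priors computed from the $n_0$ examples, with the following properties.

(a) With probability $1-o(1)$, some posterior has $\widehat R_S(Q)=0$ and $K+\Lambda\le(e-1+\varepsilon)L$. In particular,
$$B_{\rm kl}(Q)\le(e-1+\varepsilon)\frac Ln.$$

(b) Every hold-out procedure with at most $n$ candidates, which may be arbitrary randomized classifiers, reports
$$U\ge(e-\varepsilon)\frac Ln$$
with probability $1-o(1)$.

Hence $c_*$ cannot be lowered in Theorem 4.1(b). Taking $\eta$ large shows the same for part (a). This answers Q1.

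The construction hides several parities that become learnable at different sample sizes. These sizes are chosen so that what a learner gains by training longer is cancelled by its smaller test set.

### 4.3 Training with the squared loss

Now let $y\in[0,1]$, let hypotheses be real-valued, and let $\widehat R_S(Q)$ be the mean of $\mathbb E_{h\sim Q}(y-h({\bf x}))^2$ on $S$. Then $B_{\rm kl}$ certifies the predictions clipped to $[0,1]$. The hypotheses may themselves be clipped networks. Certificates above $1/4$ are uninformative, since the constant $1/2$ has risk at most $1/4$.

Take a $3/4$-split, and let $Q_t(dh)\propto P(dh)\exp\big(-2\sum_{i\le t}(y_i-h({\bf x}_i))^2\big)$. Define the deterministic predictor
$$f_t({\bf x})=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac14\log\frac{\mathbb E_{Q_t}e^{-2(1-h({\bf x}))^2}}{\mathbb E_{Q_t}e^{-2h({\bf x})^2}}\Big).\tag{2}$$
Let $\hat p$ be its held-out loss. We report the ordinary test-set bound $T=\mathrm{kl}^{-1}(\hat p,L/(n-t))$.

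**Theorem 4.4 (No advantage for the squared loss).** For every prior, data set and posterior,
$$\mathbb E_{\rm split}T\le B_{\rm kl}(Q)$$
in each of these cases:

(a) $n\ge\delta^{-2}$, and $B_{\rm kl}(Q)$ has slack at most $3/2$;

(b) $n\ge\delta^{-9}$ and $B_{\rm kl}(Q)\le1/4$.

Case (b) covers every informative certificate once $n$ is large. Case (a) applies at practical sample sizes, and includes every informative certificate that is at most three times the training loss.

The proof uses the term $\log(2\sqrt n)$ in $B_{\rm kl}$. For $B_\eta$, which lacks this term, Appendix D shows that the factor $c_*$ can be replaced by $1+O(\eta)$.

For the network of Section 3.4 with prior $\mathcal N(\bar{\bf w},\sigma^2{\bf I})$, predictor (2) is explicit. Under $Q_t$ the output is Gaussian. Its mean $\mu({\bf x})$ is $f_{\bar{\bf w}}({\bf x})$ plus kernel ridge regression on the residuals, with kernel $\Theta$ and ridge $1/(4\sigma^2)$. If $v({\bf x})$ is its variance, then
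$$f_t=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{\mu-1/2}{1+4v}\Big).$$

### 4.4 Over-parameterized networks with a trained prior

The procedures above continue training beyond the prior. We now show when it is enough to test the prior mean itself.

We keep the squared loss and use the network of Section 3.4. Train the prior by one pass over its examples $({\bf x}_t,y_t)_{0\le t<n_0}$:
$${\bf w}_0=0,\qquad{\bf w}_{t+1}={\bf w}_t+\tfrac12\big(y_t-f_{{\bf w}_t}({\bf x}_t)\big)\phi({\bf x}_t),\qquad\bar{\bf w}=\frac1{n_0}\sum_{t<n_0}{\bf w}_t.$$
The prior is $P=\mathcal N(\bar{\bf w},\sigma^2{\bf I})$. Risks of weight vectors refer to the unclipped squared loss. Put
$${\bf g}=\frac1n\sum_{({\bf x},y)\in S}\big(y-f_{\bar{\bf w}}({\bf x})\big)\phi({\bf x}),\qquad a=\frac{4n\|{\bf g}\|^2}{\kappa},\qquad F=\min_{\bf u}\Big\{R_{\mathcal D}({\bf u})+\frac{2\|{\bf u}\|^2}{n_0}\Big\}\le\frac14.$$
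Let $p=\widehat R_S(\bar{\bf w})$ and $b_0=\mathrm{kl}^{-1}(p,\Lambda/n)$. The test-set bound $\mathrm{kl}^{-1}(p,L/n)$ of the clipped prior mean is at most $b_0$.

**Theorem 4.5 (Collapse onto the prior).** For every data distribution,
$$\mathbb E[\kappa a]\le(8+48n/n_0)F.\tag{3}$$
For every $\sigma>0$ and every product measure $Q$ with $K\le d_{\rm eff}/16$,
$$\widehat R_S(Q)\ge p-aK/n.\tag{4}$$
If $d_{\rm eff}\ge16n$ and $b_0\le1/2$, the following hold over all $\sigma>0$ and all product measures $Q$.

(a) Every certificate $B_{\rm kl}(Q)<b_0$ has slack greater than $1/a$.

(b) If also $a\le2/5$ and $b_0\le2p$, then $\inf_{\sigma,Q}B_{\rm kl}(Q)=b_0$. The infimum is approached by $Q=P$ and $\sigma\to0$.

This answers Q2. Suppose that a constant fraction of the data trains the prior and that $\kappa$ is bounded below. Then (3) gives $a=O(F)$ in probability. A certificate with vanishing slack therefore cannot improve on $b_0$. When $F$ is small and $b_0\le 2p$, no certificate does, except with probability $O(F)$. Computing $a$ requires no posterior training.

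## 5 Discussion

Using the same examples to learn and to certify has a real but bounded value in PAC-Bayesian learning. In the worst case it saves exactly a $1/e$ fraction of the examples that a hold-out procedure needs beyond those used for the prior. For the squared loss it saves nothing under the conditions of Theorem 4.4. In a wide network with a well-trained prior, the posterior stage does not improve on testing the prior mean.

The results have limits. They compare certificates, and a predictor trained on all the data may still have lower true risk. The upper bounds hold on average over the split, and use Gibbs distributions that may be expensive to sample outside the kernel regime. The lower bound takes $\delta\to0$, so the best constant at a fixed $\delta$ remains open. Theorem 4.5 is proved for the linearized network only.

## A Preliminary Lemmas

**Lemma A.1 (Gibbs variational inequality).** For $G\ge0$ and all $Q$, we have $-\log\mathbb E_Pe^{-G}\le\mathbb E_QG+\mathrm{KL}(Q\|P)$.

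**Lemma A.2 (Hoeffding, 1963).** If $\hat p$ is the average of $k$ i.i.d. variables in $[0,1]$, their mean exceeds $\mathrm{kl}^{-1}(\hat p,L/k)$ with probability at most $\delta$.

**Lemma A.3 (Mixability; Vovk, 2001).** For a real random variable $X$, let $G(y)=-\frac12\log\mathbb Ee^{-2(y-X)^2}$. Then $\hat y=\operatorname{clip}_{[0,1]}\big(\frac12+\frac{G(0)-G(1)}2\big)$ satisfies $(y-\hat y)^2\le G(y)$ for all $y\in[0,1]$.

The next lemma is the standard duality between the two certificates.

**Lemma A.4.** Let $0\le p<b<1$ and $G(\eta)=-\eta p-\log(1-\gamma b)$. Then $C_\eta(p,v)\le b$ if and only if $v\le G(\eta)$. Also $\sup_{\eta>0}G(\eta)=\mathrm{kl}(p\|b)$, attained at the slack of $b$ over $p$ when $p>0$. Consequently $\mathrm{kl}^{-1}=\inf_\eta C_\eta$, which is nondecreasing and jointly concave.

*Proof.* The equivalence is a rearrangement. The function $G$ is concave, with derivative $be^{-\eta}/(1-b+be^{-\eta})-p$. This vanishes at the slack, where $G=\mathrm{kl}(p\|b)$. For $p=0$, let $\eta\to\infty$. Finally, each $C_\eta$ is nondecreasing and concave. ∎

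**Lemma A.5 (Random split).** Fix $S$ and shuffle it. Let $A_t$ be a predictor computed from $z_1,\dots,z_t$, and let $\psi\ge0$ be a loss. Suppose that
$$\mathbb E\sum_{t<k}\psi(A_t,z_{t+1})\le k\alpha+\beta\qquad\text{for }0\le k\le n.$$
Then an $s$-split satisfies
$$\mathbb E_{\rm split}\frac1{n-t}\sum_{i>t}\psi(A_t,z_i)\le\alpha+\frac\beta{sn},\qquad\mathbb E_{\rm split}\frac1{n-t}\le\frac1{sn}\log\frac1{1-s}.$$

*Proof.* Given $z_1,\dots,z_t$, the next example is uniform among the remaining ones. So for fixed $t$ the held-out average has mean $m_t=\mathbb E\psi(A_t,z_{t+1})$.

The function $x\mapsto\int_0^xm_{\lfloor v\rfloor}dv$ is linear between integers and is at most $x\alpha+\beta$ at integers. The same bound therefore holds at $x=sn$, which proves the first claim. For the second, integrate $1/(n-t)\le1/(n-V)$. ∎

## B Missing Proofs of Section 4.1

**Proof of Theorem 4.1(a).** We first check validity. Condition on stage 1, and let $R$ be the risk of $Q_t$. The nonnegative variable
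$$\prod_{i>t}\frac{1-\gamma\ell(Q_t,z_i)}{1-\gamma R}$$
has mean one, and it exceeds $1/\delta$ whenever $R>U_\eta$. Markov's inequality bounds the probability of this event by $\delta$.

Now fix $S$ and $Q$, and let $\psi(A,z)=-\log(1-\gamma\ell(A,z))$. The normalizing constants of the $Q_t$ telescope, so
$$\sum_{t<k}\psi(Q_t,z_{t+1})=-\log\mathbb E_P\prod_{i\le k}\big(1-\gamma\ell(h,z_i)\big).$$
Convexity gives $1-\gamma x\ge e^{-\eta x}$ on $[0,1]$. By Lemma A.1,
$$\sum_{t<k}\psi(Q_t,z_{t+1})\le\eta\sum_{i\le k}\ell(Q,z_i)+K.\tag{5}$$
Since $Q$ does not depend on the shuffle, Lemma A.5 applies with $\alpha=\eta\widehat R_S(Q)$ and $\beta=K$.

Write $U_\eta=(1-e^{-W})/\gamma$, where
$$W=\frac1{n-t}\Big(L+\sum_{i>t}\psi(Q_t,z_i)\Big).$$
At $s=1-1/e$ we have $\log\frac1{1-s}=1$ and $1/s=c_*$. Hence
$$\mathbb E_{\rm split}W\le\eta\widehat R_S(Q)+c_*\frac{K+L}n.$$
Jensen's inequality completes the proof. ∎

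**Proof of Theorem 4.1(b).** Let $M=\lceil\sqrt n\rceil$, $u_j=(j-\frac12)/M$ and $\eta_j=-2\log u_j$ for $1\le j\le M$. On one common split, run (1) for each $\eta_j$ at level $\delta/M$, and select the smallest bound $U$. A union bound gives validity.

Let $p=\widehat R_S(Q)$, and let $b\le1/2$ be the claimed bound, so that $\mathrm{kl}(p\|b)=c_*(K+\Lambda)/n$. In the variable $u=e^{-\eta/2}$, the function of Lemma A.4 is
$$g(u)=2p\log u-\log(1-b+bu^2).$$
Its maximum $\mathrm{kl}(p\|b)$ is attained at some $u_*\in[0,1)$, with $u_*=0$ if $p=0$. Put $q(u)=bu^2/(1-b+bu^2)$. Then $q(u_*)=p$ and $g'(u)=2(p-q(u))/u$. As $b\le1/2$, we have $|q(u)-p|\le|u^2-u_*^2|$.

Choose $u_j$ within $1/(2M)$ of $u_*$. Every $u$ between them satisfies $u\ge u_*/2$, so $|g'(u)|\le6|u-u_*|$. Thus
$$g(u_j)\ge\mathrm{kl}(p\|b)-\frac3{4n}.$$
For $n\ge25$ we have $M\le1.2\sqrt n$, and so $c_*\log(2\sqrt n/M)\ge c_*\log(5/3)>3/4$. Therefore
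$$g(u_j)\ge c_*\frac{K+L+\log M}n.$$
Part (a) at level $\delta/M$ and Lemma A.4 give $\mathbb E_{\rm split}U\le b$. ∎

**Proof of Corollary 4.2.** Let $N=\lceil c_*n\rceil$. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and apply (1) with $N-t$ test examples. We have
$$\sum_{t<n}\frac1{N-t}\le\log\frac N{N-n}\le1.$$
Each test example has the same joint law with $Q_t$ as $z_{t+1}$ has. Inequality (5) holds pathwise for all $Q$. Applying it with $k=n$ and $S=(z_1,\dots,z_n)$ gives
$$\mathbb EW\le\mathbb E\inf_Q\Big\{\eta\widehat R_S(Q)+\frac{K+L}n\Big\}.$$
Finally, $U\le W/\gamma\le W/(\eta(1-\eta/2))$. ∎

## C Missing Proofs of Section 4.2

**Proof of Theorem 4.3.** Fix an integer $J$ so large that $\xi=(e-1)/J\le0.05$. All limits below are taken with $J$ fixed. Put $u=L/n$, so $u\to0$.

**(1) The problem.** Let $\varphi(s)=(e-\frac1{1-s})_+$ on $[0,1)$, with $\varphi(1)=0$. Its integral is $e-2$. For $1\le j\le J$, define $s_j\in(0,1-1/e]$ by $\varphi(s_j)=(j-1)\xi$. The staircase $\Phi(s)=\xi\,\#\{j:s_j\ge s\}$ satisfies $\varphi\le\Phi\le\varphi+\xi$ and $\Phi\le e-1$. Hence
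$$\xi\sum_js_j=\int_0^1\Phi\le e-2+\xi,\qquad(1-s)\big(e-\Phi(s)\big)\le1\quad(0\le s\le1).\tag{6}$$
Set
$$\rho=\frac{\xi u}{\log2},\qquad d_j=\lceil\rho n_0+(1+2\xi)\rho ns_j\rceil.$$
The input space is the disjoint union of a point $\ast$ and the blocks $\mathbb F_2^{d_j}$. Each block has mass $\rho$, spread uniformly. The point $\ast$ has the remaining mass and has label $0$. An input $x$ in block $j$ has label $\langle\theta_j,x\rangle\bmod2$, where the $\theta_j$ are independent and uniform. Call the resulting distribution $\mathcal D$.

**(2) The PAC-Bayesian certificate.** Let $P$ be uniform on the tuples $(\theta_j)$ consistent with the prior sample. Let $Q$ be uniform on those also consistent with $S$, so that $\widehat R_S(Q)=0$.

The number $k_j$ of prior examples in block $j$ has variance $O(L)$, so $k_j=\rho n_0+o(L)$ with probability $1-o(1)$. These inputs are linearly dependent with conditional probability at most $2^{k_j-d_j}=o(1)$. With probability $1-o(1)$, therefore,
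$$K\le\log2\sum_j(d_j-k_j)\le(1+2\xi)(e-2+\xi)L+o(L).$$
Since $\Lambda=L+o(L)$, part (a) follows when $\xi$ is small enough.

**(3) What the learner cannot know.** Fix $j$. Condition on the prior sample, the first $\lfloor s_jn\rfloor$ examples of $S$, and the randomness of stage 1. With probability $1-o(1)$, at most $\rho n_0+(1+\xi)\rho ns_j$ of these examples lie in block $j$. Then $\theta_j$ is uniform on an affine space of size at least $2^{\xi\rho ns_j}=e^{\xi^2s_jL}$.

If $\tau\le s_jn$, the candidates are determined by the conditioning. Describe a candidate on block $j$ by its mean signed prediction $f:\mathbb F_2^{d_j}\to[-1,1]$. Its error on the block is $(1-\hat f(\theta_j))/2$, where $\hat f$ is the Fourier transform. By Parseval's identity, at most $\xi^{-2}$ coefficients exceed $\xi$. So some candidate has error below $(1-\xi)/2$ with probability at most
$$n\xi^{-2}e^{-\xi^2s_jL}=o(1).$$

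Put $s=\tau/n$ and $\mathcal A=\{j:s_j\ge s\}$. By a union bound over $j$, with probability $1-o(1)$ every candidate has error at least $(1-\xi)/2$ on every block in $\mathcal A$. Condition on the target and on such an outcome of stage 1. The remaining $k=(1-s)n$ examples are i.i.d. from $\mathcal D$.

**(4) A distribution that the test cannot exclude.** The blocks in $\mathcal A$ have total mass
$$r=\frac{\Phi(s)u}{\log2}\le2.48u.$$
Let $w=(e-3\xi)u-r$, which is positive. Obtain $\mathcal D'$ from $\mathcal D$ by doubling the mass of these blocks, giving mass $w$ to the example $(\ast,1)$, and removing mass $r+w$ from $(\ast,0)$.

For large $n$, both labels at $\ast$ have mass at least $w$. Every candidate therefore has $\mathcal D'$-risk at least
$$(1-\xi)r+w\ge(e-6\xi)u.$$
By Definition 3.1, the event $E=\{U<(e-6\xi)u\}$ has probability at most $\delta$ under $\mathcal D'$.

Let $Z$ count the held-out examples in the blocks of $\mathcal A$. On the support of $\mathcal D^k$, the likelihood ratio of $\mathcal D'^k$ to $\mathcal D^k$ is at least
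$$2^Z\Big(1-\frac{r+w}{1-J\rho}\Big)^k.$$
Under $\mathcal D$, the variable $Z$ has mean $kr$ and variance at most $3L$. So $Z\ge kr-L^{2/3}$ with probability $1-o(1)$. On this event, using $ku^2=o(L)$, the log-likelihood ratio is at least
$$-(1-s)\big(e-3\xi-\Phi(s)\big)L-o(L).$$
Now $e-3\xi-\Phi\le(1-\xi)(e-\Phi)$. By (6), the last display is at least $-(1-\xi/2)L$ for large $n$. Changing measure gives
$$\Pr\nolimits_{\mathcal D}(E)\le o(1)+\delta e^{(1-\xi/2)L}=o(1)+e^{-\xi L/2}=o(1).$$
All estimates are uniform over the conditioning and the procedure. Taking $6\xi\le\varepsilon$ proves (b). ∎

## D Missing Proofs of Section 4.3

**Proof of Theorem 4.4.** The bound $T$ is valid by Lemma A.2. Lemma A.3, telescoping and Lemma A.1 give
$$\sum_{t<k}\big(y_{t+1}-f_t({\bf x}_{t+1})\big)^2\le-\frac12\log\mathbb E_Pe^{-2\sum_{i\le k}(y_i-h({\bf x}_i))^2}\le\sum_{i\le k}\mathbb E_Q\big(y_i-h({\bf x}_i)\big)^2+\frac K2.$$
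Write $p=\widehat R_S(Q)$. By Lemmas A.4 and A.5, any $s$-split satisfies
$$\mathbb E_{\rm split}T\le\mathrm{kl}^{-1}\Big(p+\frac K{2sn},\;\frac L{sn}\log\frac1{1-s}\Big).\tag{7}$$

Let $b=B_{\rm kl}(Q)$. Define $D(x)=\mathrm{kl}(x\|b)$ for $x\le b$ and $D(x)=0$ for $x>b$. This function is convex and nonincreasing, and $D(p)=(K+\Lambda)/n$. For $s=3/4$ we have $\frac43\log4<1.85$. By (7), it suffices to prove
$$D\Big(p+\frac{2K}{3n}\Big)\ge1.85\frac Ln.\tag{8}$$

*Case (a).* The slack equals $-D'(p)$ and is at most $3/2$. By convexity, the left side of (8) is at least $D(p)-K/n=\Lambda/n$. Since $n\ge\delta^{-2}$, we have $\Lambda\ge2L$.

*Case (b).* Put $\alpha=K/(K+\Lambda)$. Convexity and $b\le1/4$ give
$$D(p)\le(b-p)\frac{D(0)}b\le4\log(4/3)\,(b-p).$$
So $2K/(3n)=\frac23\alpha D(p)\le0.77\alpha(b-p)$. For $x\le b\le1/2$,
$$\frac{(b-x)^2}{2b(1-b)}\le D(x)\le\frac{(b-x)^2}{b(1-b)}.$$
The lower bound follows from $D''(x)=1/(x(1-x))$, and the upper bound is the $\chi^2$ bound. The left side of (8) is thus at least $\frac12(1-0.77\alpha)^2D(p)$. By the AM–GM inequality,
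$$(1-0.77\alpha)^2=\big(0.23+0.77(1-\alpha)\big)^2\ge0.7(1-\alpha).$$
Since $(1-\alpha)D(p)=\Lambda/n$, the left side of (8) is at least $0.35\Lambda/n$. Finally, $n\ge\delta^{-9}$ gives $\Lambda\ge5.5L$, and (8) follows. ∎

For the comparison with $B_\eta$, take $s=1-e^{-\eta/2}$ in (7) and use $\mathrm{kl}^{-1}\le C_\eta$. This gives
$$\mathbb E_{\rm split}T\le C_\eta\Big(p,\;\frac{\eta/2}{1-e^{-\eta/2}}\cdot\frac{K+L}n\Big).$$

## E Missing Proofs of Section 4.4

**Proof of Theorem 4.5.**

**(1) The gradient at the prior mean.** Let ${\bf u}$ attain $F$. Put $r_t=y_t-f_{{\bf w}_t}({\bf x}_t)$ and $e_t=y_t-f_{\bf u}({\bf x}_t)$. Expanding the update gives
$$\|{\bf w}_{t+1}-{\bf u}\|^2-\|{\bf w}_t-{\bf u}\|^2\le r_t(e_t-r_t)+\tfrac14r_t^2\le\tfrac12e_t^2-\tfrac14r_t^2.$$
Summing and taking expectations,
$$\mathbb E\|{\bf w}_{n_0}-{\bf u}\|^2+\frac14\sum_{t<n_0}\mathbb Er_t^2\le\frac{n_0F}2.\tag{9}$$
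In particular, convexity gives $\mathbb ER_{\mathcal D}(\bar{\bf w})\le2F$.

The map ${\bf G}({\bf w})=\mathbb E_{\mathcal D}[(y-f_{\bf w}({\bf x}))\phi({\bf x})]$ is affine, and $\sum_tr_t\phi({\bf x}_t)=2{\bf w}_{n_0}$. Hence
$$n_0{\bf G}(\bar{\bf w})=2({\bf w}_{n_0}-{\bf u})-{\bf Z}+2{\bf u},\qquad{\bf Z}=\sum_{t<n_0}\big(r_t\phi({\bf x}_t)-{\bf G}({\bf w}_t)\big).$$
The vector ${\bf Z}$ is a sum of martingale differences, so $\mathbb E\|{\bf Z}\|^2\le\sum_t\mathbb Er_t^2$. By (9),
$$\mathbb E\|2({\bf w}_{n_0}-{\bf u})-{\bf Z}\|^2\le4n_0F.$$
Also $\|2{\bf u}\|^2\le2n_0F$. The triangle inequality in $L^2$ gives
$$\mathbb E\|{\bf G}(\bar{\bf w})\|^2\le(2+\sqrt2)^2F/n_0\le12F/n_0.$$
Given $\bar{\bf w}$, the vector ${\bf g}$ is an average of $n$ i.i.d. vectors with mean ${\bf G}(\bar{\bf w})$ and second moment at most $R_{\mathcal D}(\bar{\bf w})$. So $\mathbb E\|{\bf g}\|^2\le12F/n_0+2F/n$, which is (3).

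**(2) The gain of a factorized posterior.** Let $Q$ have mean $\bar{\bf w}+\Delta$ and coordinate variances $\sigma^2v_i$. These are finite because $K$ is finite. Gaussians maximize entropy at a given variance, so
$$K\ge\frac{\|\Delta\|^2}{2\sigma^2}+\frac12\sum_i(v_i-1-\log v_i)\ge\frac{\|\Delta\|^2}{2\sigma^2}+\frac14\sum_i(1-v_i)_+^2.$$
By the Cauchy–Schwarz inequality and $K\le d_{\rm eff}/16$,
$$\sum_iH_iv_i\ge\kappa\Big(1-2\sqrt{K/d_{\rm eff}}\Big)\ge\frac\kappa2.$$
The coordinates are independent, so the output variance under $Q$, averaged over $S$, is $\sigma^2\sum_iH_iv_i$. Convexity of the squared loss now gives
$$\widehat R_S(Q)\ge p-2\langle{\bf g},\Delta\rangle+\frac{\sigma^2\kappa}2\ge p-2\|{\bf g}\|\sigma\sqrt{2K}+\frac{\sigma^2\kappa}2\ge p-\frac{4\|{\bf g}\|^2K}\kappa.$$
This is (4).

**(3) The certificate.** Suppose that $b=B_{\rm kl}(Q)<b_0\le1/2$, and write $q=\widehat R_S(Q)$. Then $K/n\le\mathrm{kl}(q\|b)\le\log2$. So $K\le n\le d_{\rm eff}/16$, and (4) applies. Also $q>0$, because the output variance is positive.

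Let $\eta$ be the slack of $b$ over $q$. If $\eta a\le1$, then (4) gives $\eta q+K/n\ge\eta p$. By Lemma A.4,
$$b=C_\eta\Big(q,\frac{K+\Lambda}n\Big)\ge C_\eta\Big(p,\frac\Lambda n\Big)\ge b_0,$$
a contradiction. This proves (a).

For (b), let $D(x)=\mathrm{kl}(x\|b_0)$ on $[0,b_0]$. The inequality $b<b_0$ implies $D(q)>D(p)+K/n$, and hence $q<p$. Convexity and (4) give
$$\frac Kn<D(q)-D(p)\le\chi(p-q)\le\chi a\frac Kn,\qquad\chi=\frac{D(0)-D(p)}p.$$
Since $p\le b_0\le\min\{2p,1/2\}$,
$$\chi=\log\frac{b_0(1-p)}{p(1-b_0)}-\frac{\log(1-p)}p\le\log3+2\log2<\frac52.$$
With $a\le2/5$, this is a contradiction. So every certificate is at least $b_0$.

Finally, $Q=P$ has $K=0$ and $\widehat R_S(P)=p+\sigma^2\kappa$. Its certificate tends to $b_0$ as $\sigma\to0$. ∎
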